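# On the Distance Between Statistical and Perfect Security for Hierarchical Key Assignment Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical key assignment scheme lets each class of a hierarchy derive the keys of the classes below it. Cafaro, Civino and Masucci proved that a scheme with perfect key indistinguishability (KI-security) also has perfect strong key indistinguishability (SKI-security). We ask how much of this conclusion survives a small statistical error in the hypothesis. The *overlap* of two schemes is one minus their statistical distance. For a hierarchy with $n$ classes, width $w$ and $\tau$ topological sorts, let $\omega$ be the overlap with a perfectly secure scheme that can be guaranteed, independently of the key length, as the KI error tends to zero. We prove that

$$\frac1\tau\le\omega\le\min\left\{\frac{2^n}{\tau},\frac1{(w-1)!}\right\},$$

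and that $\omega=1$ exactly when $w\le2$. The upper bound comes from explicit schemes with independent uniform keys whose SKI error, for a fixed hierarchy, is exponentially small in the key length.

## 1 Introduction

Many organizations divide their users into *security classes*, partially ordered by access rights. A *hierarchical key assignment scheme* enforces such a policy by encryption. A trusted authority gives every class a key and some private information, from which the class can compute the keys of all classes below it.

These schemes go back to Akl and Taylor [1]. Atallah et al. [3] introduced *key indistinguishability* (KI-security), under which the classes not entitled to a key learn nothing about it, even jointly. Freire, Paterson and Poettering [11] introduced *strong key indistinguishability* (SKI-security), which also gives the coalition the keys of the classes above the target. Schemes secure against unbounded adversaries were studied in [4], [10].

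In that unconditional setting, Cafaro, Civino and Masucci [6] proved that the keys of a KI-secure scheme are independent and that the scheme is SKI-secure. Their definitions allow no leakage at all, and we call such schemes *perfect*. Castiglione, De Santis and Masucci [8] then proved the equivalence in the computational setting, where both notions allow a negligible advantage.

Neither result says whether a scheme that is almost KI-secure is statistically close to a perfect one. That would be a strong robust form of [6]: the outcome of any experiment on the scheme would be predicted, up to a small error, by the theory of perfect schemes.

The closest earlier work concerns no-signalling correlations. If no two classes are comparable, a perfect scheme is such a correlation, with the keys as independent inputs and the private information as outputs. Holenstein [13] showed that an almost no-signalling correlation of two parties is close to an exact one, with no dependence on the alphabets. Lancien and Winter [16] extended this to any number of parties for the weaker *sub-no-signalling* correlations, and noted that the exact statement was open for three or more parties. Bounds with game-dependent constants appear in [2], [16]. Holmgren and Yang [14] refuted no-signalling parallel repetition for three parties, using correlated inputs. Holden and Kalai [12] showed, for arbitrary input distributions, that an $n$-party sub-no-signalling strategy of value sufficiently close to one yields a no-signalling strategy of value $2^{-O(n^2)}$, or $n^{-3n}$ under a stronger hypothesis.

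In this paper we treat every hierarchy. Suppose it has $n$ classes, width $w$ and $\tau$ topological sorts, and call one minus the statistical distance the *overlap*. In the limits below the hierarchy is fixed.

- We construct schemes with $\ell$-bit keys and SKI error $2^{-\Omega(\ell)}$ whose overlap with every perfect scheme is at most $\min\{2^n/\tau,\,1/(w-1)!\}+2^{-\Omega(\ell)}$. The perfect scheme may use any key distribution and any amount of private information.
- Every scheme with KI error $\varepsilon$ has overlap at least $(1-n2^n\varepsilon)/\tau$ with some perfect scheme. If $w\le2$, it is within distance $n^2\varepsilon$ of one.
- If the error is measured against uniform keys on $q$ values, then error $o(q^{-n})$ forces distance $o(1)$ from a perfect scheme. For $w\ge3$, error $q^{-(w-2)}$ does not.

For $n$ pairwise incomparable classes, the guaranteed overlap therefore lies between $1/n!$ and $1/(n-1)!$. In particular, the stability property left open in [16] fails even for independent uniform inputs. For independent inputs, the overlap $1/n!$ improves on the factors in [12] and is optimal up to a factor $n$.

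Section 2 gives the definitions. Section 3 constructs the schemes that are far from perfect. Section 4 proves the converse bounds and the main theorem, and Section 5 concludes.

## 2 Hierarchical Key Assignment Schemes

We use the notation of [6]. The hierarchy is a poset $(V,\preceq)$ with $n\ge2$ classes and access graph $\mathcal G$, where $u\preceq v$ means that $v$ may access the data of $u$. Put

$$A_v=\{u:u\preceq v\},\qquad F_u=\{v:u\not\preceq v\},\qquad C_u=\{v:u\prec v\}.$$

We write $u\parallel v$ if $u$ and $v$ are incomparable. An *antichain* is a set of pairwise incomparable classes, and the *width* $w$ is the largest size of an antichain. We abbreviate $X\cup\{u\}$ and $X\setminus\{u\}$ to $X+u$ and $X-u$.

A set $I\subseteq V$ is *closed* if $A_v\subseteq I$ for all $v\in I$. For closed $I$, let $M(I)$ be the set of minimal elements of $V\setminus I$. The set $F_u$ is closed, $u\in M(F_u)$, and every closed set that omits $u$ lies in $F_u$.

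Let $\tau(X)$ be the number of linear extensions of $X$, that is, of orderings in which lower classes come first. Then $\tau=\tau(V)$ is the number of topological sorts of $\mathcal G$. For closed $I\ne V$,

$$\tau(V\setminus I)=\sum_{u\in M(I)}\tau\bigl(V\setminus(I+u)\bigr).\tag{1}$$

Class $u$ has a key $\mathbf K_u$ and private information $\mathbf S_u$, and we put $\mathbf Z_u=(\mathbf K_u,\mathbf S_u)$. All random variables have finite range. A set as a subscript denotes the corresponding tuple. Statistical distance is denoted by $\Delta$, and the properties we need are listed in the Appendix.

**Correctness Requirement.** For each $v\in V$, the tuple $\mathbf K_{A_v}$ is a function of $\mathbf S_v$.

**Definition 2.1.** A *scheme* for $\mathcal G$ is a distribution $P$ of $\mathbf Z_V$ that satisfies the correctness requirement.

**$\varepsilon$-KI-Security Requirement.** For each $u\in V$ there is a *reference distribution* $\pi_u$ such that

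$$\Delta\bigl(P_{\mathbf K_u,\mathbf S_{F_u}},\ \pi_u\times P_{\mathbf S_{F_u}}\bigr)\le\varepsilon.$$

**$\varepsilon$-SKI-Security Requirement.** The same holds with $(\mathbf S_{F_u},\mathbf K_{C_u})$ in place of $\mathbf S_{F_u}$. We call this pair the *view* against $u$.

By correctness, $\mathbf S_{F_u}$ may be replaced by $\mathbf Z_{F_u}$ in both requirements. For $\varepsilon=0$ they are the requirements of [6], which are equivalent by the main theorem of that paper.

**Definition 2.2.** A scheme is *perfect* if it is $0$-KI-secure. For a scheme $P$, let

$$\operatorname{ov}(P)=\sup\{1-\Delta(P,Q):Q\text{ is a perfect scheme for }\mathcal G\}.$$

The *guaranteed overlap* of $\mathcal G$ is

$$\omega(\mathcal G)=\lim_{\varepsilon\to0^+}\ \inf\{\operatorname{ov}(P):P\text{ is an }\varepsilon\text{-KI-secure scheme for }\mathcal G\}.$$

The limit exists by monotonicity. No restriction is placed on the alphabets or key distributions of $P$ and $Q$.

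**Remark 2.1.** In our examples $\mathbf S_v$ is a list of named fields. Under another scheme $Q$ we read the same fields from $\mathbf S_v$, using fixed default values if it has the wrong format. An equation involving a key outside the intended key space is considered false. Events stated in terms of the fields are then defined under both schemes.

## 3 Schemes Far from Perfect Security

We start with a variant of the independence theorem of [6].

**Lemma 3.1.** *Let $Q$ be a perfect scheme, let $U$ be an antichain, and let $X\subseteq F_u$ for all $u\in U$. For every $U'\subseteq U$, the tuple $\mathbf Z_{X\cup U'}$ and the keys $\mathbf K_u$, $u\in U\setminus U'$, are mutually independent.*

*Proof.* Let $u\in U\setminus U'$. Since $X\cup(U-u)\subseteq F_u$, all the other listed variables are functions of $\mathbf S_{F_u}$. Hence $\mathbf K_u$ is independent of their collection. Factor the keys out of the joint distribution one at a time. ∎

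In the first example, one class shares its key among several others, and each of them receives a share selected by its own key. The shares fit together only when those keys coincide. This is rare, but a perfect scheme has independent keys and so must also handle that case.

**Theorem 3.1.** *Let $w\ge3$ and let $q$ be a prime power. There is a $q^{-(w-2)}$-SKI-secure scheme $P$, with independent uniform keys in $\mathbb F_q$ and uniform reference distributions, whose distance from every perfect scheme is at least $1/(4w)$.*

*Proof.* Let $\{c,u_1,\dots,u_d\}$ be an antichain, with $d=w-1$. Choose the keys independently and uniformly. Then choose $\alpha,\beta\in\mathbb F_q^d$ uniformly subject to $\sum_i\alpha_i=\mathbf K_c$ and $\sum_i\beta_i=0$. Every class $v$ receives $\mathbf K_{A_v}$. In addition, $c$ receives $(\alpha,\beta)$ and $u_i$ receives

$$\mathbf T_i=\alpha_i+\beta_i\mathbf K_{u_i}.\tag{2}$$

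For $u\ne c$, the view against $u$ is a function of $\alpha$, $\beta$ and the other keys, so it is independent of $\mathbf K_u$.

The view against $c$ is a function of the other keys and of $\mathbf T=(\mathbf T_1,\dots,\mathbf T_d)$. Fix all keys, with $k_{u_1},\dots,k_{u_d}$ not all equal. Given $\beta$, the vector $\mathbf T$ is uniform subject to having sum $k_c+\sum_i\beta_ik_{u_i}$. This sum is uniform over the choice of $\beta$, so $\mathbf T$ is uniform on $\mathbb F_q^d$. The $d$ keys are all equal with probability $q^{-(w-2)}$, which proves security.

Now let $Q$ be perfect and put $\delta=\Delta(P,Q)$. Let $B_i$ be the event that (2) fails or $\sum_j\alpha_j\ne\mathbf K_c$. It is determined by $(\mathbf Z_c,\mathbf Z_{u_i})$, and $Q(B_i)\le\delta$. Put $f_i(y)=Q(B_i\mid\mathbf K_{u_i}=y)$, with $f_i(y)=1$ if the condition has probability zero. We claim that

$$\sum_{i=1}^d f_i(y)\ge1-\frac1q-\delta\qquad\text{for all }y\in\mathbb F_q.\tag{3}$$

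This is clear if one of the conditions has probability zero. Otherwise, condition on $\mathbf K_{u_1}=\dots=\mathbf K_{u_d}=y$. By Lemma 3.1 this event has positive probability, and $B_i$ has conditional probability $f_i(y)$. If no $B_i$ occurs, then $\mathbf K_c=\sum_i\mathbf T_i$. Both this sum and the conditioning event are determined by $\mathbf S_{F_c}$. The equality therefore has conditional probability at most $\max_xQ(\mathbf K_c=x)\le1/q+\delta$. This proves (3).

By Lemma A.1, $\mathbb E_Pf_i(\mathbf K_{u_i})\le Q(B_i)+\delta\le2\delta$. Averaging (3) over $y$ gives $(2d+1)\delta\ge1-1/q\ge1/2$, so $\delta\ge1/(4w)$. ∎

To make the overlap small, we let every class share its key and make any two matching shares sufficient. The construction combines Shamir's scheme [17] with pairwise independent hashing [7].

**Definition 3.1.** Let $q=2^\ell$ and $p=2^{\lfloor\ell/6\rfloor}$, and assume $p\ge n$. Fix a set $Y\subseteq\mathbb F_q$ of $p$ *labels*, a map $\lambda:\mathbb F_q\to Y$ with fibres of equal size, and distinct elements $\xi_u\in\mathbb F_q$ for $u\in V$. The scheme $P^{(\ell)}$ makes the following independent uniform choices:

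- a key $\mathbf K_c\in\mathbb F_q$ for each class $c$;
- a polynomial $a_c$ over $\mathbb F_q$ of degree less than $n$ for each class $c$;
- a pair $(\alpha,\beta)\in\mathbb F_q^2$, defining $h_{c,u}(k)=\lambda(\alpha k+\beta)$, for each ordered pair $c\parallel u$.

For $c\parallel u$ it computes the share

$$\mathbf T_{c,u}=a_c\bigl(h_{c,u}(\mathbf K_u)\bigr)+\xi_u\mathbf K_c.\tag{4}$$

The private information of $v$ is

$$\mathbf S_v=\bigl(\mathbf K_{A_v},\ a_v,\ (h_{v,u})_{u\parallel v},\ (\mathbf T_{c,v})_{c\parallel v}\bigr).$$

The scheme is correct, and each class stores at most $4n$ field elements.

**Lemma 3.2.** *The scheme $P^{(\ell)}$ is $(n^2/p)$-SKI-secure, with uniform reference distributions.*

*Proof.* Fix $u$ and the values of all keys. The view against $u$ involves $k_u$ and $a_u$ only through the shares $\mathbf T_{u,v}$ with $v\parallel u$. The labels $h_{u,v}(k_v)$ are independent and uniform, so they are distinct except with probability at most $n^2/(2p)$. When they are distinct, the values of $a_u$ at these labels are independent and uniform.

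The view is thus within $n^2/(2p)$ of the distribution obtained by replacing the shares $\mathbf T_{u,v}$ with fresh uniform elements. That distribution does not depend on $k_u$. Averaging over the keys and using the triangle inequality proves the lemma. ∎

Fix an arbitrary perfect scheme $Q$. Its keys need not be uniform, and the next definitions account for this. Call $k\in\mathbb F_q$ *light for $u$* if $Q(\mathbf K_u=k)\le p/q$. Let $\nu_u(k)=Q(\mathbf K_u=k)$ for light $k$, and $\nu_u(k)=0$ otherwise. Call $h:\mathbb F_q\to Y$ *balanced for $u$* if

$$\nu_u\bigl(h^{-1}(y)\bigr)\le\gamma:=\frac1p+\frac1{p^2}\qquad\text{for all }y\in Y.$$

For $c\parallel u$, let $E_{c,u}$ be the event that $\mathbf K_c$ is light for $c$, $\mathbf K_u$ is light for $u$, $h_{c,u}$ is balanced for $u$, and (4) holds. This event is determined by $(\mathbf Z_c,\mathbf Z_u)$. For $X\subseteq V$, let $E_X$ be the intersection of the events $E_{c,u}$ over all ordered incomparable pairs in $X$.

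**Lemma 3.3.** *It holds that $P^{(\ell)}(E_V)\ge1-n^2/p$.*

*Proof.* Fewer than $q/p$ elements of $\mathbb F_q$ fail to be light for $u$. So a uniform key fails to be light with probability at most $1/p$.

The values of $h_{c,u}$ are uniform and pairwise independent. Hence $\nu_u(h_{c,u}^{-1}(y))$ has mean at most $1/p$ and variance at most $\frac1p\sum_k\nu_u(k)^2\le1/q$. By Chebyshev's inequality and a union bound over $y$, the function is unbalanced with probability at most $p^5/q\le1/p$.

Equation (4) always holds. A union bound over the $n$ keys and at most $n(n-1)$ functions completes the proof. ∎

The next lemma is the central step. It says that, under $Q$, the different ways of enlarging a set of classes with valid shares behave like mutually exclusive events. This is a form of the monogamy of no-signalling correlations [5].

**Lemma 3.4.** *Let $c\in X\subseteq V$. Let $U$ be an antichain such that $X\subseteq F_u$ and $u\parallel c$ for all $u\in U$. Then*

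$$\sum_{u\in U}Q(E_{X+u})\le Q(E_X)+\frac2p.$$

*Proof.* For $y\in Y$, let $D_{u,y}$ be the event that $E_{c,u}$ holds and $h_{c,u}(\mathbf K_u)=y$. Fix $y$ and a value $z$ of $\mathbf Z_X$ of positive probability. We first show that

$$\sum_{u\in U}Q(D_{u,y}\mid z)\le\gamma+\frac1\gamma\sum_{\{u,v\}\subseteq U}Q(D_{u,y}\cap D_{v,y}\mid z),\tag{5}$$

where the last sum is over pairs of distinct classes.

The value $z$ determines each $h_{c,u}$. If $h_{c,u}$ is balanced for $u$, let $B_u$ be the set of keys in $h_{c,u}^{-1}(y)$ that are light for $u$. Otherwise let $B_u=\emptyset$. By Lemma 3.1,

$$b_u:=Q(\mathbf K_u\in B_u\mid z)=\nu_u(B_u)\le\gamma.$$

Given $z$, the event $D_{u,y}$ implies $\mathbf K_u\in B_u$. Classes with $b_u=0$ thus contribute nothing to (5), and we discard them.

Let $Q^*$ be $Q$ conditioned on $z$ and on $\mathbf K_u\in B_u$ for all remaining $u$. Lemma 3.1, applied with $U'=\emptyset$, $\{u\}$ and $\{u,v\}$, shows that $Q^*$ is well defined and that

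$$Q^*(D_{u,y})=\frac{Q(D_{u,y}\mid z)}{b_u},\qquad Q^*(D_{u,y}\cap D_{v,y})=\frac{Q(D_{u,y}\cap D_{v,y}\mid z)}{b_ub_v}.$$

Apply Lemma A.2 to the numbers $(b_u/\gamma)\mathbf 1_{D_{u,y}}\in[0,1]$, take expectations under $Q^*$, and multiply by $\gamma$. This gives (5).

Now sum (5) over $y$, multiply by $Q(z)$, and sum over the values $z$ that satisfy $E_X$. Since $E_{X+u}\subseteq E_X\cap E_{c,u}$ and $1/\gamma\le p$, we get

$$\sum_{u\in U}Q(E_{X+u})\le\Bigl(1+\frac1p\Bigr)Q(E_X)+p\sum_{\{u,v\}\subseteq U}Q\Bigl(\bigcup_y\,(D_{u,y}\cap D_{v,y})\Bigr).$$

On the event in the last term, $\mathbf K_c$ is light and, by (4),

$$\mathbf K_c=\frac{\mathbf T_{c,u}-\mathbf T_{c,v}}{\xi_u-\xi_v}.$$

The right side is a function of $\mathbf S_{F_c}$, which is independent of $\mathbf K_c$. The event therefore has probability at most $p/q$. The last term is at most $n^2p^2/q\le1/p$, and the lemma follows. ∎

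**Theorem 3.2.** *If $p=2^{\lfloor\ell/6\rfloor}\ge n$, then*

$$\operatorname{ov}(P^{(\ell)})\le\min\left\{\frac{2^n}\tau,\frac1{(w-1)!}\right\}+\frac{3n^2}p.$$

*Proof.* Let $Q$ be perfect and put $\varphi(X)=\max\{0,\,Q(E_X)-2|X|/p\}$. Then $\varphi(\emptyset)=1$, and $\varphi$ does not increase as $X$ grows. Under the hypotheses of Lemma 3.4,

$$\sum_{u\in U}\varphi(X+u)\le\varphi(X).\tag{6}$$

Indeed, if some term on the left is positive, the left side is at most $Q(E_X)+2/p-2(|X|+1)/p$.

By Lemmas A.1 and 3.3,

$$1-\Delta(P^{(\ell)},Q)\le\frac{n^2}p+Q(E_V)\le\varphi(V)+\frac{3n^2}p.$$

It remains to bound $\varphi(V)$.

Let $W$ be an antichain of size $w$ and fix $c\in W$. Whenever $c\in X\subsetneq W$, inequality (6) gives a class $u\in W\setminus X$ with $\varphi(X+u)\le\varphi(X)/(w-|X|)$. Starting from $X=\{c\}$, we obtain $\varphi(V)\le\varphi(W)\le1/(w-1)!$.

For the other bound we may assume $\varphi(V)>0$, so that $\varphi$ is positive everywhere. Build a random linear extension as follows. Start from $I=\emptyset$, and repeatedly add a class $u\in M(I)$ chosen with probability proportional to $\varphi(I+u)$.

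Fix a linear extension $(u_1,\dots,u_n)$, and put $I_j=\{u_1,\dots,u_j\}$ and $M_j=M(I_j)$. Let $N_0=M_0$ and $N_j=M_j\setminus M_{j-1}$ for $1\le j<n$. A class that has become minimal stays minimal until it is chosen, so the sets $N_j$ partition $V$.

For $j\ge1$, the classes in $M_j\cap M_{j-1}$ are incomparable with each other and with $u_j$, and they lie outside the closed set $I_j$. Thus (6) applies to them with $X=I_j$ and $c=u_j$. Bounding the terms in $N_j$ by monotonicity, we find for $0\le j<n$ that

$$\sum_{u\in M_j}\varphi(I_j+u)\le(1+|N_j|)\,\varphi(I_j)\le2^{|N_j|}\varphi(I_j).$$

The fixed extension is therefore produced with probability at least

$$\prod_{j=0}^{n-1}\frac{\varphi(I_{j+1})}{2^{|N_j|}\varphi(I_j)}=\frac{\varphi(V)}{2^n}.$$

The probabilities of the $\tau$ extensions sum to one, so $\varphi(V)\le2^n/\tau$. ∎

## 4 Approximation by Perfect Schemes

Throughout this section, $P$ is an $\varepsilon$-KI-secure scheme with reference distributions $\pi_u$, where $0<\varepsilon\le1$. We write $P_I$ for the law of $\mathbf Z_I$ and $|R|$ for the total mass of a function $R$. The symbol $\bot$ is a new value of the private information.

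We first remove from $P$ the mass responsible for leakage. This is an ordered counterpart of the passage to sub-no-signalling correlations in [16].

**Lemma 4.1.** *There are functions $0\le R_I\le P_I$, indexed by the closed sets, such that $R_\emptyset=1$,*

$$\sum_{s_u}R_{I+u}(z_I,k_u,s_u)\le\pi_u(k_u)R_I(z_I)\qquad\text{for all }u\in M(I),\tag{7}$$

*and $|R_I|\ge1-\delta$ for all $I$, where $\delta=n2^n\varepsilon$. If $w\le2$, one can take $\delta=n\varepsilon\min\{n,\,1+\ln(1/\varepsilon)\}$.*

*Proof.* For closed $I$ and $u\in M(I)$, put

$$r_{I,u}(z_I,k_u)=\min\left\{1,\frac{\pi_u(k_u)P(z_I)}{P(z_I,k_u)}\right\},$$

with value $1$ if the denominator vanishes. By Lemma A.1, $\mathbb E_P(1-r_{I,u})$ is the distance between the law of $(\mathbf Z_I,\mathbf K_u)$ and $P_I\times\pi_u$. This is at most $\varepsilon$, because $I\subseteq F_u$.

Define $g_\emptyset=1$ and, for nonempty closed $J$,

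$$g_J=\min_{u\text{ maximal in }J}\ g_{J-u}\,r_{J-u,u}.$$

Each $g_J$ is a function of $z_J$, and we set $R_J=g_JP_J$. Inequality (7) follows from $g_{I+u}\le g_Ir_{I,u}$.

Let $L_u$ be the maximum of $1-r_{I,u}$ over the closed sets $I$ with $u\in M(I)$. By induction, $1-g_J\le\sum_{u\in J}L_u$. Hence $|R_J|\ge1-\sum_u\mathbb E_PL_u$. Since $\mathbb E_PL_u\le2^n\varepsilon$, the first claim follows.

Suppose $w\le2$. Then the classes incomparable with $u$ form a chain. A closed set $I$ with $u\in M(I)$ consists of $A_u-u$ and an initial segment of this chain. These sets are therefore nested, say $I_1\subset\dots\subset I_m$ with $m\le n$. In particular, $\mathbb E_PL_u\le n\varepsilon$.

For the logarithmic bound we use the stopping argument of Doob's maximal inequality. Fix $t\in(0,1)$, and let $B_j$ be the event that $j$ is the first index with $1-r_{I_j,u}>t$. It is determined by $(\mathbf Z_{I_j},\mathbf K_u)$, so

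$$(P_{F_u}\times\pi_u)(B_j)\le(1-t)P(B_j).$$

Summing over $j$ and using $\varepsilon$-KI-security gives $t\,P(L_u>t)\le\varepsilon$. Thus

$$\mathbb E_PL_u\le\int_0^1\min\{1,\varepsilon/t\}\,dt=\varepsilon\bigl(1+\ln(1/\varepsilon)\bigr).\qquad∎$$

The next lemma lets us ignore correctness while building a perfect scheme.

**Lemma 4.2.** *Let $Q$ be a distribution of $\mathbf Z_V$ under which each $\mathbf K_u$ is independent of $\mathbf Z_{F_u}$. Then $\operatorname{ov}(P)\ge1-\Delta(P,Q)$.*

*Proof.* Let $d_v$ be the map, defined on the support of $\mathbf S_v$ under $P$, that returns $\mathbf K_{A_v}$. Draw a sample from $Q$. For each $v$ such that $d_v(s_v)$ is undefined or differs from $k_{A_v}$, replace $s_v$ by a new symbol $(\bot,k_{A_v})$.

The resulting distribution is correct. The new $\mathbf S_{F_u}$ is a function of the old $\mathbf Z_{F_u}$, because $F_u$ is closed, so the new scheme is perfect. No point in the support of $P$ is moved, so the overlap with $P$ does not decrease. ∎

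For width two, the removed mass can be put back consistently. Each step below is the two-party completion of [15] and [16, Lemma 2].

**Theorem 4.1.** *If $w\le2$, then $\operatorname{ov}(P)\ge1-n\varepsilon\min\{n,\,1+\ln(1/\varepsilon)\}$.*

*Proof.* Extend each $R_J$ by zero to tuples containing $\bot$. Starting from $Q_\emptyset=1$, we construct functions $Q_J\ge R_J$ for closed $J$, by induction on $|J|$, such that

$$\sum_{s_u}Q_J=\pi_u(k_u)\,Q_{J-u}\qquad\text{for each maximal }u\in J.\tag{8}$$

If $J$ has one maximal element $u$, then $\pi_u(k_u)Q_{J-u}-\sum_{s_u}R_J\ge0$ by (7). We obtain $Q_J$ by adding this amount to $R_J$ at $s_u=\bot$.

Otherwise $J$ has exactly two maximal elements $u,v$. Put $I=J-u-v$, fix $z_I,k_u,k_v$, and let

$$\alpha(s_u)=\pi_v(k_v)Q_{I+u}-\sum_{s_v}R_J,\qquad\beta(s_v)=\pi_u(k_u)Q_{I+v}-\sum_{s_u}R_J.$$

Both functions are nonnegative by (7). By (8) for the smaller sets, both have total mass

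$$m=\pi_u(k_u)\pi_v(k_v)Q_I-\sum_{s_u,s_v}R_J.$$

Put $Q_J=R_J+\alpha(s_u)\beta(s_v)/m$, or $Q_J=R_J$ if $m=0$. Then (8) holds.

By (8), $Q_V$ is a probability distribution with marginal $Q_I$ on every closed set $I$. Taking $J=F_u+u$ in (8) shows that $\mathbf K_u$ is independent of $\mathbf Z_{F_u}$. Both $P$ and $Q_V$ dominate $R_V$, so Lemmas 4.1, 4.2 and A.1 give the result. ∎

For larger width, Theorem 3.2 shows that mass must be given up. Following the idea of Holden and Kalai [12], we scale the marginals down and let classes output $\bot$. Our scaling factors will come from counting linear extensions.

Put $\pi(k)=\prod_u\pi_u(k_u)$. For a key vector $k$ with $\pi(k)>0$, closed sets $I\subseteq J$, and $s_I$ free of $\bot$, let

$$\rho_J(s_I\mid k)=\frac{\sum_{s_{J\setminus I}}R_J(k_J,s_J)}{\prod_{u\in J}\pi_u(k_u)}.$$

This depends on $k$ only through $k_J$. By (7) and induction, $R_J$ vanishes whenever $\pi_u(k_u)=0$ for some $u\in J$. Together with (7), this gives

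$$\sum_{k,s_I}\pi(k)\rho_J(s_I\mid k)=|R_J|,\qquad\rho_{J+u}(s_I\mid k)\le\rho_J(s_I\mid k)\quad\text{for }u\in M(J).\tag{9}$$

Given weights $c_I$ on the closed sets, with $c_\emptyset=1$, put

$$m_I(s_I\mid k)=\sum_{T\subseteq M(I)}(-1)^{|T|}\,c_{I\cup T}\,\rho_{I\cup T}(s_I\mid k).\tag{10}$$

Define a signed measure $Q^c$ as follows. If $\pi(k)>0$ and $I=\{u:s_u\ne\bot\}$ is closed, let $Q^c(k,s)=\pi(k)\,m_I(s_I\mid k)$. Otherwise let $Q^c(k,s)=0$.

**Lemma 4.3.** *The measure $Q^c$ has total mass one and equals $c_VR_V$ on tuples free of $\bot$. For each $u$, its marginal on $(\mathbf Z_{F_u},\mathbf K_u)$ is the product of its marginal on $\mathbf Z_{F_u}$ and $\pi_u$.*

*Proof.* The claim about tuples free of $\bot$ holds because $M(V)=\emptyset$. Fix $k$ with $\pi(k)>0$ and put $\mu_k=Q^c(k,\cdot)/\pi(k)$. We claim that, for closed $I$ and $s_I$ free of $\bot$,

$$\mu_k(\mathbf S_I=s_I)=c_I\,\rho_I(s_I\mid k).\tag{11}$$

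The left side is the sum of $m_J(s_J\mid k)$ over closed $J\supseteq I$ and over $s_{J\setminus I}$. Expand it using (10). A closed set $L\supseteq I$ arises as $J\cup T$ exactly when $T$ is a set of maximal elements of $L$ lying outside $I$, and $J=L\setminus T$. The signs $(-1)^{|T|}$ sum to zero unless all maximal elements of $L$ lie in $I$, that is, unless $L=I$. This proves (11). The case $I=\emptyset$ gives total mass one.

Let $F=F_u$ and let $I\subseteq F$ be closed. A closed set containing $I$ avoids $F\setminus I$ if and only if it avoids $M(I)\cap F$. By inclusion–exclusion and (11),

$$\mu_k\bigl(\mathbf S_I=s_I,\ \mathbf S_v=\bot\text{ for all }v\in F\setminus I\bigr)=\sum_{T\subseteq M(I)\cap F}(-1)^{|T|}c_{I\cup T}\,\rho_{I\cup T}(s_I\mid k).$$

The right side depends only on $k_F$, and all other values of $\mathbf S_F$ have mass zero. Since $\pi$ is a product distribution and $u\notin F$, the last claim follows. ∎

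**Theorem 4.2.** *For every hierarchy, $\operatorname{ov}(P)\ge(1-n2^n\varepsilon)/\tau$.*

*Proof.* Take $c_I=\tau(V\setminus I)/\tau$. By (1), $\sum_{u\in M(I)}c_{I+u}=c_I$ for $I\ne V$.

Fix $I$, $s_I$ and $k$, and write (10) as $\sigma_0-\sigma_1+\sigma_2-\cdots$, where $\sigma_t\ge0$ collects the terms with $|T|=t$. Since $M(I)\setminus T\subseteq M(I\cup T)$, the inequality in (9) gives

$$(t+1)\sigma_{t+1}=\sum_{|T|=t}\ \sum_{u\in M(I)\setminus T}c_{(I\cup T)+u}\,\rho_{(I\cup T)+u}\le\sum_{|T|=t}c_{I\cup T}\,\rho_{I\cup T}=\sigma_t.$$

The sequence $\sigma_t$ is nonincreasing, so $m_I\ge0$. By Lemma 4.3, $Q^c$ is a probability distribution that satisfies the hypothesis of Lemma 4.2. Both $Q^c$ and $P$ dominate $R_V/\tau$, which has mass at least $(1-n2^n\varepsilon)/\tau$. ∎

The same measure shows that, for a fixed hierarchy, the error in our examples cannot be made superexponentially small in the key length. Here we cancel the negative entries with noise, as is done for quasi-distributions in [9].

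**Theorem 4.3.** *If every $\pi_u$ is uniform on $q$ values, then $\operatorname{ov}(P)\ge1-2n(6q)^n\varepsilon$.*

*Proof.* Take $c_I=1$ for all $I$ and put $\delta=n2^n\varepsilon$. We may assume $\delta\le1$. For $I\ne V$, choose $u\in M(I)$ and pair the terms $T$ and $T+u$ in (10). By (9), each difference $\rho_{I\cup T}-\rho_{(I\cup T)+u}$ is nonnegative, and its total mass weighted by $\pi$ is at most $\delta$. There are at most $3^n$ pairs of disjoint sets $(I,T)$. So the negative part of $Q^c$ has mass $\eta\le3^n\delta$.

Let $N(s)=\sum_k\max\{0,-Q^c(k,s)\}$. For $k$ in the support of $\pi$, put

$$Q(k,s)=\frac{Q^c(k,s)+N(s)}{1+q^n\eta}.$$

This is a probability distribution. Both summands have the product property of Lemma 4.3, so Lemma 4.2 applies. Since $P$ and $Q$ dominate $R_V/(1+q^n\eta)$, their overlap is at least $1-\delta-(3q)^n\delta\ge1-2n(6q)^n\varepsilon$. ∎

We can now state the main result.

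**Theorem 4.4.** *Let $\mathcal G$ be an access graph with $n$ classes, width $w$ and $\tau$ topological sorts. Then*

$$\frac1\tau\le\omega(\mathcal G)\le\min\left\{\frac{2^n}\tau,\frac1{(w-1)!}\right\},$$

*and $\omega(\mathcal G)=1$ if and only if $w\le2$. The same statements hold if $\omega$ is defined using $\varepsilon$-SKI-secure schemes.*

*Proof.* The lower bound follows from Theorem 4.2. The upper bound follows from Lemma 3.2 and Theorem 3.2 by letting $\ell\to\infty$, and it gives $\omega\le1/2$ when $w\ge3$. Theorem 4.1 gives $\omega=1$ when $w\le2$. The lower bounds assume only KI-security, while the examples are SKI-secure, so both definitions are covered. ∎

**Remark 4.1.** Both bounds involving $\tau$ are nearly attained. For $n$ pairwise incomparable classes, $\tau=n!$ and $\omega\le n/\tau$. For two mutually incomparable chains of $n/2$ classes each, $\omega=1$ and $2^n/\tau=2^n/\binom n{n/2}=O(\sqrt n)$.

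**Remark 4.2.** For $n$ pairwise incomparable classes, regard $P^{(\ell)}$ as a correlation with the keys as inputs. The proof of Lemma 3.2 shows that changing one input, for any values of the others, moves the joint law of the other outputs by at most $n^2/p$. Yet by Theorem 3.2 and Lemma 4.2, its overlap with every no-signalling correlation, averaged over uniform inputs, is at most $1/(n-1)!+3n^2/p$.

## 5 Conclusions

Perfect KI-security implies perfect SKI-security [6]. We have shown that a small KI error implies closeness to a perfectly SKI-secure scheme, uniformly in the key length, exactly for hierarchies of width at most two. For every hierarchy, $\log_2(1/\omega)$ lies between $\log_2\tau-n$ and $\log_2\tau$.

Our examples are secure schemes, so they give no attack. They show that statistical security cannot in general be analysed by passing to a nearby perfect scheme. We have not determined the exact value of $\omega$ for $w\ge3$, nor the exact error threshold between $q^{-n}$ and $q^{-(w-2)}$.

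## Appendix

The statistical distance of two distributions is $\Delta(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. The following facts are standard.

**Lemma A.1.** *Applying the same function to both distributions does not increase $\Delta$. Moreover,*

$$\Delta(P,Q)=\sum_x\max\{0,P(x)-Q(x)\}=\max_{0\le f\le1}\bigl(\mathbb E_Pf-\mathbb E_Qf\bigr),$$

*and for every event $E$,*

$$1-\Delta(P,Q)=\sum_x\min\{P(x),Q(x)\}\le1-P(E)+Q(E).$$

**Lemma A.2.** *If $x_1,\dots,x_m\in[0,1]$, then $\sum_ix_i\le1+\sum_{i<j}x_ix_j$.*

*Proof.* Both sides are affine in each variable, so it suffices to check $x\in\{0,1\}^m$. If $t$ coordinates equal one, the inequality reads $t\le1+\binom t2$, which is $(t-1)(t-2)\ge0$. ∎
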